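# Peak Estimation of Rational Systems with Poles in the State Set: Convergence and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes the sum-of-rational Sum-of-Squares (SOS) hierarchy of Miller and Smith, which bounds the peak of a polynomial along trajectories of a rational system. They proved convergence, without a rate, when all denominators are positive on the whole state set and trajectories never re-enter that set. We prove that the same hierarchy converges at an algebraic rate when the denominators stay positive only along the trajectories issued from the initial set. Re-entry is allowed. Without re-entry, the error at degree $k$ is $O(k^{-2\theta})$, where $\theta$ is a Hölder exponent of the peak under relaxation of the constraints. The error is $O(\log^4k/k^2)$ when trajectories stay in the state set, and it decays exponentially when there is no re-entry and the peak is nondegenerate. Examples give matching lower bounds for these three rates.

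## I. Introduction

Peak estimation asks how large a function $p$ of the state can become when a system starts in a given set. We study it for the dynamics

$$\dot x=f(t,x)=f_0(t,x)+\sum_{\ell=1}^L\frac{N_\ell(t,x)}{D_\ell(t,x)},\qquad x\in\mathbb R^n,\tag{1}$$

where $f_0,N_\ell$ are polynomial vectors and the $D_\ell$ are polynomials. Solutions are taken in the open set $\mathcal D=\{(t,x):D_\ell(t,x)>0\ \forall\ell\}$.

Fix a horizon $T>0$, a state set $X$ and an initial set $X_0\subseteq X$. A time $t\in[0,T]$ is *admissible* for $x_0$ if the solution $x(\cdot\mid x_0)$ exists and lies in $X$ throughout $[0,t]$.

**Problem 1.** Find
$$P^*=\sup\{p(x(t\mid x_0)):\ x_0\in X_0,\ t\text{ admissible for }x_0\}.$$

Occupation measures turn such problems into infinite-dimensional Linear Programs (LPs) [2], which can be truncated to SOS programs [3], [4]. Miller and Smith [1] adapted the sum-of-rational method of [5] to (1). Their main theorem states that the resulting bounds converge to $P^*$. It assumes that every $D_\ell$ is positive on $[0,T]\times X$ (their A5) and that trajectories do not return to $X$ (their A1). They leave open whether positivity along trajectories suffices. Later work handles rational dynamics by lifting [6] and polynomial dynamics on infinite horizons [7]. We know of no convergence result for the hierarchy of [1] with poles in $[0,T]\times X$, and of no rate for it.

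For optimal control, a doubly logarithmic rate was proved in [8]. It was improved in [9] to a logarithmic rate, and to an algebraic one under further assumptions. For static polynomial optimization, the worst-case error is $\Theta(\log^4k/k^2)$ [10], [11], and nondegenerate problems have finite convergence [12]. The static rate does not carry over to Problem 1: Section V shows that constant dynamics and regular constraints can give an arbitrarily small exponent.

This paper contributes the following:

- Convergence of the hierarchy, absence of a relaxation gap, and strong duality, when the denominators are positive only along trajectories and re-entry is allowed (Theorem 12). This answers the question of [1].
- A converse: if one trajectory runs into a pole, adding one rational state produces a gap (Proposition 6).
- An algebraic rate for every instance, with no constraint qualification, and three refined rates (Theorem 12).
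- Matching lower bounds for the refined rates (Propositions 14–16).

Several tools come from the static theory: approximation of non-polynomial squares [11], [13], positive kernels [13], [14], univariate penalties [15], and lower bounds by Chebyshev extrapolation [16]. The new steps are a polynomial barrier that confines the analysis to a pole-free tube, and certificates for penalties accumulated along a trajectory.

Section II fixes notation and recalls approximation results. Section III treats the LPs and constructs the barrier. Section IV states the main theorem, Section V proves the lower bounds, and Section VI concludes. Appendix A converts analytic certificates into SOS certificates, and Appendix B proves the main theorem.

## II. Preliminaries

### A. Notation

We write $z=(t,x)$, $K=[0,T]\times X$, $\Phi=\prod_\ell D_\ell$ and $y_-=\max(0,-y)$. The Lie derivative is $\mathcal L_fv=\partial_tv+f\cdot\nabla_xv$, and $\langle\cdot,\cdot\rangle$ denotes integration. The Chebyshev polynomial of degree $r$ is $\mathsf T_r$. Constants, including those in $O(\cdot)$, may depend on the problem data but never on degree parameters.

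### B. Polynomial Approximation

**(P1) Markov and Chebyshev.** A univariate polynomial of degree at most $r$ bounded by $1$ on $[0,1]$ has derivative bounded by $2r^2$ there. At $-s$ and $1+s$, for $s\ge0$, its modulus is at most $\mathsf T_r(1+2s)=\cosh(2r\operatorname{arsinh}\sqrt s)$. A polynomial of degree $r$ bounded by $1$ on a fixed real cube is $e^{O(r)}$ on any fixed bounded complex set.

**(P2) Jackson.** Functions in a bounded subset of $C^\infty$ of a box can be approximated by polynomials of degree $m$ with uniform error $O(m^{-r})$ for every $r$.

**(P3) Bernstein–Walsh–Siciak.** Let $U\subset\mathbb R^d$ be compact with complex neighborhood $\Omega$. There are $C,c>0$ with the following property. If $F$ is bounded and holomorphic on $\Omega$, and real at real points, then for each $r$ some real polynomial $F_r$ of degree at most $r$ satisfies
$$|F-F_r|+\|\nabla(F-F_r)\|\le Ce^{-cr}\sup_\Omega|F|\quad\text{on }U.$$

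To obtain this form, apply Siciak's theorem [17] on a finite union of real cubes between $U$ and $\Omega$. The uniform boundedness principle makes the constant independent of $F$. Markov's inequality for $F_{r+1}-F_r$ gives the gradient bound.

## III. Rational Linear Program

### A. Assumptions

For a set $\mathbb K$ described by polynomial inequalities $g_j\ge0$, the cone $\Sigma[\mathbb K]$ consists of the polynomials $\sigma_0+\sum_j\sigma_jg_j$ with SOS multipliers $\sigma_j$. The set is *ball-constrained* if $R-\|x\|^2\in\Sigma[\mathbb K]$ for some $R$.

Two assumptions hold throughout, unless stated otherwise:

- **B1:** $p$ is a polynomial, and $X_0=\{h_i\ge0\}\subseteq X=\{g_j\ge0\}$ are nonempty, ball-constrained, and described by finitely many polynomials.
- **B2:** $\{0\}\times X_0\subset\mathcal D$. For each $x_0\in X_0$ and each $\ell$, the infimum of $D_\ell(t,x(t\mid x_0))$ over admissible times is positive.

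Assumption B2 requires no uniformity in $x_0$. Denominators may vanish or change sign elsewhere in $K$. The non-return assumption is used only where it is named:

- **B3:** A solution from $X_0$ that has left $X$ does not return to $X$ during $[0,T]$.

The hypotheses of the convergence theorem in [1] imply B1–B3.

We append a redundant, inactive ball constraint to each list, which shifts degrees by a constant. We also scale the constraints so that $h_i<1$ on $X_0$ and $g_j<1$ on $X$.

### B. Measure and Function Programs

The following two LPs are those of [1].

**Problem 2.** Find $p^*=\sup\langle p,\mu_p\rangle$ over a probability measure $\mu_0$ on $X_0$ and finite nonnegative measures $\mu_p,\mu,\nu_\ell$ on $K$ such that, for all $v\in C^1$, all continuous $q$ and all $\ell$,
$$\langle v,\mu_p\rangle=\langle v(0,\cdot),\mu_0\rangle+\langle\mathcal L_{f_0}v,\mu\rangle+\sum_\ell\langle N_\ell\cdot\nabla_xv,\nu_\ell\rangle,\qquad\langle D_\ell q,\nu_\ell\rangle=\langle q,\mu\rangle.$$

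**Problem 3.** Find $d^*=\inf\gamma$ over $\gamma\in\mathbb R$, $v\in C^1$ and continuous $q_\ell$ such that
$$\gamma-v(0,\cdot)\ge0\quad\text{on }X_0,\tag{2a}$$
$$v-p\ge0\quad\text{on }K,\tag{2b}$$
$$-\mathcal L_{f_0}v-\textstyle\sum_\ell q_\ell\ge0\quad\text{on }K,\tag{2c}$$
$$D_\ell q_\ell-N_\ell\cdot\nabla_xv\ge0\quad\text{on }K,\ \forall\ell.\tag{2d}$$

**Lemma 4.** We have $P^*\le p^*\le d^*$. Every feasible $v$ satisfies $\mathcal L_fv\le0$ on $K\cap\mathcal D$.

*Proof.* A trajectory stopped at an admissible time gives Dirac measures $\mu_0,\mu_p$, an occupation measure $\mu$, and finite measures $\nu_\ell=\mu/D_\ell$. Hence $P^*\le p^*$. Feasible points of the two LPs satisfy
$$\langle p,\mu_p\rangle\le\langle v,\mu_p\rangle\le\gamma+\langle\mathcal L_{f_0}v+\textstyle\sum_\ell q_\ell,\mu\rangle\le\gamma.$$
For the last claim, divide (2d) by $D_\ell$ and add the results to (2c). ∎

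**Remark 5.** The duality and convergence proofs in [1] use a bound on the masses of all feasible measures. Under B2 no such bound need exist. For example, take $\dot x=(-x_2,x_1)/\|x\|^2$ on the unit disc, with $0\notin X_0$. Then B2 holds, but any mass on $[0,T]\times\{0\}$ can be added to $\nu_1$.

**Proposition 6.** Suppose that B1 holds and $\{0\}\times X_0\subset\mathcal D$, but B2 fails for some $x_0$ and $\ell$. Append a state $y\in[-1,1]$ with $y(0)=0$ and $\dot y=-y\,\mathcal L_fD_\ell/D_\ell$, and take the cost $y$. The extended problem has $P^*=0$ and $d^*\ge1$.

*Proof.* The new denominators are $D_\ell$ and the products $D_\ell D_{\ell'}$, which are positive on $\mathcal D$. Admissible trajectories have $y\equiv0$, so $P^*=0$.

The product $yD_\ell$ is conserved. The solution from $(x_0,y_0)$ with $0<y_0<1$ therefore reaches $y=1$ without leaving the state set. The last claim of Lemma 4 does not use B2, and with (2b) it gives $v(0,x_0,y_0)\ge1$. Letting $y_0\downarrow0$ yields $\gamma\ge1$. ∎

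### C. The Trajectory Tube

Let $\mathcal R\subseteq\mathcal D$ be the open set of points $z=(t,x)$ whose solution $s\mapsto x(s\mid z)$ extends to $s=0$. The map
$$Y_\lambda(z)=x(\lambda t\mid z)$$
is real analytic in $(\lambda,z)$ near $[0,1]\times\mathcal R$. Here $Y_1(z)=x$, and the initial point $Y_0$ is constant along solutions. Define the continuous functions
$$\rho=\max_{i,j,\ \lambda\in[0,1]}\{0,-h_i(Y_0),-g_j(Y_\lambda)\},\qquad\rho_e=\max_{i,j}\{0,-h_i(Y_0),-g_j(Y_1)\}.$$
They measure constraint violation along the path and at its endpoints. Put
$$G_\delta=\{z\in\mathcal R:\ 0\le t\le T,\ \rho(z)\le\delta\}.$$
Then $P^*=\sup_{G_0}p$.

**Lemma 7.** The set $G_{\delta_0}$ is compact for some $\delta_0>0$.

*Proof.* Let $x_0\in X_0$. Its solution either exists on $[0,T]$ or is outside $X$ at some earlier time. Otherwise B2 would keep a maximal solution in a compact subset of $\mathcal D$, which is impossible.

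By continuous dependence there are a compact neighborhood $V$ of $x_0$, a time $s\le T$ and $\varepsilon>0$ with two properties. All solutions from $V$ exist on $[0,s]$. Moreover, either $s=T$ or all of them satisfy $\min_jg_j(x(s))<-\varepsilon$.

Cover $X_0$ by the interiors of finitely many such $V$. Choose $\delta_0$ below each corresponding $\varepsilon$, and so small that $\{h_i\ge-\delta_0\ \forall i\}$ is covered. The ball constraint makes this possible. Then $G_{\delta_0}$ is a closed subset of the union of the flow images of the sets $[0,s]\times V$, and this union is compact in $\mathcal R$. ∎

Fix such a $\delta_0$, and set $U=G_{\delta_0/2}$ and $U_0=\{x:(0,x)\in U\}$. These sets are compact and have nonempty interior in $\mathbb R^{n+1}$ and $\mathbb R^n$, respectively. Fix a box $\mathcal B=[0,T]\times\mathcal B_0$ containing $G_{\delta_0}$, with $X\subset\operatorname{int}\mathcal B_0$.

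**Definition 8.** A number $\theta\in(0,1]$ is a *path exponent* if $p-P^*\le c\rho^\theta$ on $G_{\delta_0}$ for some $c\ge1$. It is an *endpoint exponent* if the same holds with $\rho_e$ in place of $\rho$.

In words, relaxing the constraints by $\delta$ raises the peak by at most $c\delta^\theta$. Every endpoint exponent is a path exponent.

**Lemma 9.** A path exponent exists. Under B3 an endpoint exponent exists.

*Proof.* The Łojasiewicz inequality [18, Thm. 6.4] states that, for continuous subanalytic $u_1,u_2$ on a compact subanalytic set, $u_1^{-1}(0)\subseteq u_2^{-1}(0)$ implies $|u_2|\le c|u_1|^\theta$ for some $c,\theta>0$.

The functions $\rho,\rho_e$ are maxima of compact analytic families, so they and $G_{\delta_0}$ are subanalytic. Take $u_2=\max(0,p-P^*)$, which vanishes on $G_0$. Within $G_{\delta_0}$, the set $G_0$ is the zero set of $\rho$, and under B3 also of $\rho_e$. ∎

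### D. Pole-Free Auxiliary Functions

We use auxiliary functions from the algebra
$$\mathcal V=\mathbb R[t]+\Phi^2\,\mathbb R[t,x].$$
For $v\in\mathcal V$, the gradient $\nabla_xv$ is divisible by $\Phi$. Hence
$$q_\ell=\frac{N_\ell\cdot\nabla_xv}{D_\ell}\qquad\text{and}\qquad\mathcal L_fv=\mathcal L_{f_0}v+\sum_\ell q_\ell\tag{3}$$
are polynomials of degree at most $\deg v+O(1)$. With this choice, (2d) holds with equality.

**Lemma 10.** There is $b\in\mathcal V$ such that
$$0<b<1\text{ on }\mathcal B,\qquad b>\tfrac78\text{ on }\mathcal B\setminus U,\qquad b(0,\cdot)<\tfrac1{16}\text{ on }X_0,\qquad\mathcal L_fb<0\text{ on }K.$$

*Proof.* The function
$$J(z)=\sum_ih_i(Y_0(z))_-^2+\sum_j\int_0^tg_j(x(s\mid z))_-^2\,ds$$
is $C^1$ on $\mathcal R$. Its Lie derivative $\sum_jg_j(x)_-^2$ vanishes on $K\cap\mathcal R$. On $G_{\delta_0}$ we have $J=0$ exactly where $\rho=0$; at $t=0$ this uses $X_0\subseteq X$. By compactness, $J\ge J_0>0$ on $G_{\delta_0}\cap\{\rho\ge\delta_0/2\}$.

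Take a smooth $\phi:\mathbb R\to[\frac1{32},\frac{15}{16}]$ with $\phi(0)=\frac1{32}$ and $\phi=\frac{15}{16}$ on $[J_0,\infty)$. Define $\omega=(\phi(J)-\frac{15}{16})/\Phi^2$ on $U$ and $\omega=0$ on $\mathcal B\setminus U$. The first formula remains valid on $\mathcal B\cap\{\rho<\delta_0\}$, a relative neighborhood of $U$. Therefore $\omega\in C^1(\mathcal B)$.

The operator
$$\omega\mapsto\mathcal L_f(\Phi^2\omega)=\Phi^2\mathcal L_f\omega+2\omega\,\Phi\,\mathcal L_f\Phi$$
has order one and polynomial coefficients. Its value at our $\omega$ vanishes on $K$. Set
$$b=\tfrac{15}{16}+\Phi^2\hat\omega-\frac{t}{100T},$$
where $\hat\omega$ is a polynomial sufficiently close to $\omega$ in $C^1(\mathcal B)$. All four properties follow. ∎

## IV. Finite-Dimensional Truncation

### A. Sum of Squares Background

The cone $\Sigma[\mathbb K]_{\le r}$ restricts the multipliers to degree at most $r$. The set $K$ is described by the $g_j$ and $t(T-t)$, so $t$ and $T-t$ lie in $\Sigma[K]$. Boxes have one quadratic constraint per coordinate.

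**(S1)** Every polynomial positive on a ball-constrained set $\mathbb K$ lies in $\Sigma[\mathbb K]$ [19]. In particular, $\Sigma[\mathcal B]\subseteq\Sigma[K]$ and $\Sigma[\mathcal B_0]\subseteq\Sigma[X_0]$, with a constant degree shift.

**(S2)** If $u,1-u\in\Sigma[\mathbb K]_{\le r}$ and a univariate polynomial $\phi$ is nonnegative on $[0,1]$, then
$$\phi(u)\in\Sigma[\mathbb K]_{\le r+(\deg\phi+2)\deg u}.$$
This follows from the Markov–Lukács representation $\phi(y)=\sigma_0+y\sigma_1+(1-y)\sigma_2$.

**(S3)** On a box $\mathcal B'\subset\mathbb R^d$, every polynomial $E$ of degree at most $r$ satisfies
$$2^d(r+1)^d\sup_{\mathcal B'}|E|+E\in\Sigma[\mathcal B']_{\le2r}.$$
As in [20], rescale to $[-1,1]^d$ and expand $E$ in tensor Chebyshev polynomials $\mathsf T_\alpha$. Each coefficient has modulus at most $2^d\sup|E|$, and $2(1\pm\mathsf T_\alpha)=(1\pm\mathsf T_\alpha)^2+(1-\mathsf T_\alpha^2)$. The last term telescopes into the cone, because $1-\mathsf T_j(y)^2$ is $1-y^2$ times a square.

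**(S4)** Under B1, a polynomial of degree at most two, with coefficients in a fixed bounded set, that is at least $\varepsilon\in(0,1]$ on $X_0$ lies in $\Sigma[X_0]_{\le C\varepsilon^{-1/2}\log^2(2/\varepsilon)}$. This is a case of Theorem 1.1 in the preprint [11]. Only part (c) of Theorem 12 uses it.

### B. SOS Program

**Problem 11** ([1]). Find $d_k^*=\inf\gamma$ over polynomials $v,q_\ell$ of degree at most $2k$ such that the left sides of (2a)–(2d) belong respectively to
$$\Sigma[X_0]_{\le2k},\qquad\Sigma[K]_{\le2k},\qquad\Sigma[K]_{\le2k+e_0},\qquad\Sigma[K]_{\le2k+e_\ell}.$$

The fixed offsets $e_0,\dots,e_L$ depend on the degrees in (1), and their values will not matter. Clearly $d_k^*$ is nonincreasing and $d_k^*\ge d^*$.

Two optional assumptions give further rates:

- **B4:** The time $T$ is admissible for every $x_0\in X_0$.
- **B5:** The maximum of $p$ over $G_0$ is attained at a single point $z^*$, and this point is nondegenerate.

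To define nondegeneracy, list the functions $h_i(Y_0)$, $g_j$, $t$, $T-t$ as $y_1,y_2,\dots$, and let $I=\{i:y_i(z^*)=0\}$. We require numbers $\alpha_i>0$, $i\in I$, such that $\Lambda=p+\sum_{i\in I}\alpha_iy_i$ has $\nabla\Lambda(z^*)=0$, and $\nabla^2\Lambda(z^*)$ is negative definite on the orthogonal complement of $\{\nabla y_i(z^*)\}_{i\in I}$. These are the usual second-order sufficient conditions with strict complementarity.

**Theorem 12.** Under B1–B2,
$$P^*=p^*=d^*=\lim_{k\to\infty}d_k^*.$$
Moreover, the error $d_k^*-P^*$ is

- **(a)** $O\big((\log k/k)^{2\theta}\big)$ for every path exponent $\theta$;
- **(b)** $O(k^{-2\theta})$ for every endpoint exponent $\theta$, under B3;
- **(c)** $O(\log^4k/k^2)$ under B4;
- **(d)** $O(e^{-ck})$ for some $c>0$, under B3 and B5.

*Proof.* Appendix B proves (a)–(d). The equalities follow from (a) and Lemmas 4 and 9. ∎

### C. Computational Complexity

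The Gram matrices in Problem 11 have size $O(k^{n+1})$. Accuracy $\varepsilon$ is therefore reached with size $O(\varepsilon^{-(n+1)/(2\theta)})$ in case (b), and with size $O(\log^{n+1}(1/\varepsilon))$ in case (d).

**Remark 13.** All certificates constructed below satisfy (3). Thus (a)–(d) persist if the $L$ cone constraints for (2d) are replaced by the linear equations $D_\ell q_\ell=N_\ell\cdot\nabla_xv$. Three cone constraints then remain, whatever the value of $L$.

## V. Examples

All three examples satisfy the assumptions of [1], so the lower bounds apply in that setting too.

### A. Tangential Exit

Let $n_1\le n_2$ be odd positive integers. Take $\dot x_1=1$, $\dot x_2=0$, $T=2$, and
$$X_0=\{-1\}\times[0,1],\qquad X=\{x_2+x_1^{n_2}\le0,\ \|x\|^2\le4\},\qquad p=(1+x_1)x_1^{n_1}.$$
The set $X_0$ is described by linear inequalities and a ball constraint.

**Proposition 14.** Here $\theta=n_1/n_2$ is an endpoint exponent, $P^*=0$, and $d_k^*=\Theta(k^{-2\theta})$.

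*Proof.* Solutions from $X_0$ stay in the ball, and $x_2+x_1^{n_2}$ increases along them, so B3 holds. Admissible trajectories have $-1\le x_1\le0$, so $P^*=0$. Where $\rho_e=\delta$, we have $x_2\ge-C\delta$, $x_1^{n_2}\le C\delta$ and $x_1\ge-1-C\delta$. Hence $p\le C'\delta^\theta$, and Theorem 12(b) gives the upper bound.

Let $(\gamma,v)$ be feasible at degree $k$, and put $w(s)=v(0,-1,s)$. Then $0\le w\le\gamma$ on $[0,1]$. The solution from $(-1,-k^{-2})$ stays in $X$ until $x_1=k^{-2/n_2}$. Lemma 4 and (P1) give
$$k^{-2\theta}\le w(-k^{-2})\le\gamma\,\mathsf T_{2k}(1+2k^{-2})\le\gamma\cosh4.\qquad∎$$

The ratios $n_1/n_2$ are dense in $(0,1]$ and include $1$. Hence the exponent $2\theta$ in (a) and (b) cannot be increased for any $\theta$. The lower bound uses only the degree of $v$, so stronger positivity certificates cannot avoid it.

### B. Stationary System

Take $f=0$ and $p=-x_3$. Describe $X=X_0\subset\mathbb R^3$ by the polynomials $x_1$, $x_2$, $x_1x_2x_3+x_3^5$ and $1-\|x\|^2$.

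**Proposition 15.** Here B4 holds, $P^*=0$, and $d_k^*=\Theta(\log^4k/k^2)$.

*Proof.* The set $X$ is the nonnegative part of the unit ball, so $P^*=0$. Set $t=0$ in the certificate for (2b) and add the certificate for (2a). This gives $\gamma+x_3\in\Sigma[X_0]_{\le2k}$. By Theorem 2.4 of the preprint [10], such a membership forces $\gamma\ge c\log^4k/k^2$ for large $k$. Theorem 12(c) gives the upper bound. ∎

### C. Nondegenerate Rational System

Take $\dot x_1=x_1/(1+t)$, $\dot x_2=1$, $T=1$, $X_0=[-1,0]^2$, $X=\{\|x\|^2\le9\}$ and $p=x_1+x_2$.

**Proposition 16.** Here B3 and B5 hold, and $e^{-Ck}\le d_k^*-P^*\le e^{-ck}$ for some $C,c>0$ and all large $k$.

*Proof.* Solutions from $X_0$ stay in $X$. In the coordinates $(t,\xi)=(t,Y_0)$ we have $p=(1+t)\xi_1+\xi_2+t$. Its maximum $P^*=1$ is attained only at $(1,0,0)$. The active constraints $-\xi_1,-\xi_2,1-t$ have independent gradients and multipliers $2,1,1$. Thus Theorem 12(d) applies.

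Let $(1+\varepsilon,v)$ be feasible at degree $k$, with $0<\varepsilon\le1$. For $t\in[0,1]$ put
$$E(t,y)=v(t,y,t)-1-\frac{2y}{1+t}.$$
Following solutions forward to time $1$ gives $E\ge0$ for $|y|\le1$. Following them back to $X_0$ gives $E\le\varepsilon+2|y|$ for $y\in[-1,0]$.

By (P1), $|\partial_y^2E|\le Ck^4$ for $|y|\le k^{-2}$. Taylor's formula at $y=\pm\sqrt\varepsilon\,k^{-2}$ then gives $|\partial_yE(t,0)|\le C'k^2\sqrt\varepsilon$.

The polynomial $(1+t)\partial_yE(t,0)$ has degree at most $2k$ and equals $-2$ at $t=-1$. By (P1) again, $1\le C'k^26^{2k}\sqrt\varepsilon$. ∎

## VI. Conclusion

Poles that trajectories do not approach are harmless to the sum-of-rational hierarchy. It converges at an algebraic rate without modification, and the rates (b)–(d) cannot be improved in general. The constants depend on the instance and are not computed here. We do not know whether the logarithm in (a) is necessary when trajectories can re-enter $X$.

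## Appendix A. From Analytic to SOS Certificates

Let $m$ be a large integer. Functions below may depend on $m$ and on further parameters, and all estimates are uniform in those parameters.

Call a function *tame* if it is real analytic near $U$ and extends holomorphically to a fixed complex neighborhood of $U$, with bound $e^{O(m)}$. By (P3), for each fixed $A$, a tame function and its gradient can be approximated on $U$ within $e^{-Am}$ using degree $O(m)$.

### A. Absorbing Errors Outside the Tube

**Lemma 17.** There is a constant $C$ with the following property. If $E$ is a polynomial with $|E|\le\eta\le1$ on $U$, and $M\ge C(1+\deg E)$ is an integer, then
$$E+CM^{n+1}(\eta+2^{-M/2})+(8b)^{2M}\in\Sigma[\mathcal B]_{\le CM}.$$
The same holds with $(U_0,\mathcal B_0,b(0,\cdot))$ in place of $(U,\mathcal B,b)$.

*Proof.* Put $r=1+\deg E$. Since $U$ contains a cube, (P1) and (S3) give a constant $A$ such that $|E|\le A^r$ on $\mathcal B$ and $A^r+E\in\Sigma[\mathcal B]_{\le2r}$. Choose $C$ so that $A^r\le2^{M/2}$.

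Let $\chi(y)=\sum_{j=M}^{2M}\binom{2M}jy^j(1-y)^{2M-j}$. On $[0,1]$,
$$0\le\chi\le1,\qquad\chi\le(4y)^M,\qquad1-\chi\le(4(1-y))^M.$$
Write
$$E+(8b)^{2M}=(1-\chi(b)^2)E+\chi(b)^2(A^r+E)+\big[(8b)^{2M}-A^r\chi(b)^2\big].$$

The second term is in the cone. So is the third, by (S2), because $b,1-b\in\Sigma[\mathcal B]$ by (S1). The first term is bounded by $\eta$ on $U$. On $\mathcal B\setminus U$, where $b>7/8$, it is bounded by $2^{1-M}A^r\le2^{1-M/2}$. Applying (S3) to it finishes the proof. The argument on the slice $t=0$ is identical. ∎

**Lemma 18.** Let $w$ be tame, $\gamma\in\mathbb R$ and $0\le\eta\le\frac12$. Suppose that

- $w-p$ and $-\mathcal L_fw$ are within $\eta$ on $U$ of elements of $\Sigma[K]_{\le O(m)}$;
- $\gamma-w(0,\cdot)$ is within $\eta$ on $U_0$ of an element of $\Sigma[X_0]_{\le O(m)}$.

Then $d_k^*\le\gamma+O(m^{n+1}(\eta+e^{-m}))$ for some $k=O(m)$.

*Proof.* The function $w/\Phi^2$ is tame. Approximating it and multiplying by $\Phi^2$ gives $\hat w\in\mathcal V$ of degree $O(m)$ with $|w-\hat w|+|\mathcal L_f(w-\hat w)|\le e^{-m}$ on $U$.

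The polynomials $\hat w-p$, $-\mathcal L_f\hat w$ and $\gamma-\hat w(0,\cdot)$ differ from the given cone elements by at most $\eta+e^{-m}$ on $U$ or $U_0$. Apply Lemma 17 to the three differences, with one $M=O(m)$ satisfying $M\ge3m$. With $\beta=8b$ and some $0<\tau=O(m^{n+1}(\eta+e^{-m}))$, we obtain
$$S_1=\hat w-p+\tau+\beta^{2M}\in\Sigma[K],$$
$$S_2=-\mathcal L_f\hat w+\tau+\beta^{2M}\in\Sigma[K],$$
$$S_0=\gamma-\hat w(0,\cdot)+\tau+\beta(0,\cdot)^{2M}\in\Sigma[X_0],$$
all in degree $O(m)$.

By Lemma 10 and (S1), there is a constant $A>0$ with $A\beta-1\in\Sigma[K]$ and $-A\mathcal L_f\beta-1\in\Sigma[K]$. Define
$$v=\hat w+\tau(1+T-t)+A\beta^{2M+1}\in\mathcal V,\qquad\gamma'=\gamma+(2+T)\tau+(1+A)4^{-M}.$$
Then
$$v-p=S_1+\tau(T-t)+\beta^{2M}(A\beta-1),$$
$$-\mathcal L_fv=S_2+\beta^{2M}\big[(2M+1)(-A\mathcal L_f\beta-1)+2M\big],$$
$$\gamma'-v(0,\cdot)=S_0+\big[(1+A)4^{-M}-\beta^{2M}-A\beta^{2M+1}\big]_{t=0}.$$

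Since $0<2\beta(0,\cdot)<1$ on $X_0$, the last bracket lies in $\Sigma[X_0]_{\le O(m)}$ by (S1) and (S2). With $q_\ell$ from (3), the tuple $(\gamma',v,q_\ell)$ is feasible for Problem 11 at some $k=O(m)$. ∎

### B. Certifying a Pointwise Maximum

Write $F\succeq0$ if there are $S\in\Sigma[K]_{\le O(m)}$ with $\sup_U|F-S|=O(m^{-r})$ for every $r$. Write $F\succeq F'$ if $F-F'\succeq0$. This relation is preserved by nonnegative linear combinations of total weight $m^{O(1)}$. We use three further rules:

- **(R1)** $\varphi^2\succeq0$ if $\varphi$ is tame or bounded in $C^\infty(\mathcal B)$.
- **(R2)** $t\int_{\lambda_1}^{\lambda_2}\varphi_\lambda^2\,d\lambda\succeq0$ if $0\le\lambda_1\le\lambda_2\le1$ and $\varphi_\lambda$ is tame and jointly continuous in $(\lambda,z)$.
- **(R3)** $\varphi^2F\succeq0$ if $F\succeq0$, $\varphi$ is tame, and $|F|\le e^{O(m)}$ and $|\varphi|\le1$ on $U$.

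Rule (R1) follows by squaring an approximant from (P3) or (P2). For (R2), pass to a fine Riemann sum and use $t\in\Sigma[K]$. For (R3), write $\hat\varphi^2S-\varphi^2F=(\hat\varphi^2-\varphi^2)S+\varphi^2(S-F)$, with a polynomial $\hat\varphi$ within $e^{-Am}$ of $\varphi$ and $A$ large.

**Lemma 19.** Let $u$ and a family $\mathcal Y$ be bounded in $C^\infty(\mathcal R)$, meaning that each derivative is uniformly bounded on compact sets. Suppose that $u\le\sup_{y\in\mathcal Y}y$ on $G_{\delta_0}$. If $|W|\le e^{O(m)}$ on $U$ and $W\succeq y$ for all $y\in\mathcal Y$, then $W+Cm^{-2}\succeq u$ for a constant $C$.

*Proof.* Fix a smooth $\chi\ge0$ that equals $1$ on $U$ and has compact support in $\{z\in\mathcal R:\rho<\delta_0\}$. Put $u_y=\chi\cdot(u-y-m^{-2})$. By compactness of $G_{\delta_0}$, we may pass to a finite subfamily for which $\min_yu_y\le0$ on $\mathcal B$. Rescale coordinates so that $\mathcal B\subseteq[-1,1]^{n+1}$.

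*Local certificates.* For $a\in[-\pi,\pi]^{n+1}$, Taylor's formula gives
$$u_y(z)=l_{a,y}(z)+(z-a)^\top H_{a,y}(z)(z-a).$$
Here $l_{a,y}$ is affine, and the symmetric matrix $H_{a,y}$ is bounded in $C^\infty$, with norm at most a constant $A$. Hence $\min_y(l_{a,y}-A\|z-a\|^2)\le0$ on $\mathcal B$.

The functions in this minimum are concave. The minimax theorem therefore gives convex weights $\omega_{a,y}$ with
$$Q_a=A\|z-a\|^2-\sum_y\omega_{a,y}l_{a,y}\ge0\quad\text{on }\mathcal B.$$
The quadratic $Q_a$ is separable, so it is a sum of univariate quadratics that are nonnegative on the sides of $\mathcal B$. By (S2), $Q_a\in\Sigma[\mathcal B]_{\le O(1)}$.

Write
$$\Delta_a(z)=\sum_i(1-\cos(z_i-a_i))=(z-a)^\top\Gamma_a(z)(z-a),$$
with $\Gamma_a$ smooth and diagonal. Its diagonal entries have a uniform positive lower bound on $\mathcal B$, because $|z_i-a_i|\le\pi+1<2\pi$. For a large constant $C_0$, the matrix in
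$$C_0\Delta_a-\sum_y\omega_{a,y}u_y=Q_a+(z-a)^\top\Big(C_0\Gamma_a-A\,\mathrm{Id}-\sum_y\omega_{a,y}H_{a,y}\Big)(z-a)$$
has eigenvalues at least $1$. Its Cholesky factor is bounded in $C^\infty(\mathcal B)$. By (R1), the left side is $\succeq0$.

*Patching.* Take $2m$ equally spaced nodes on the circle $[-\pi,\pi)$, and let
$$\varphi(s)=c_m\frac{\sin^2(ms/2)}{\sin^2(s/2)},$$
so that $\varphi^2$ is a Jackson kernel. Averaging over the nodes is exact for trigonometric polynomials of degree below $2m$. Thus, for a suitable $c_m$, the products $\varphi_a(z)=\prod_i\varphi(z_i-a_i)$ over the product grid satisfy
$$\sum_a\varphi_a^2=1,\qquad\sum_a\varphi_a^2\Delta_a=\tau_m,$$
where $\tau_m$ does not depend on $z$. The second-moment bound for Jackson's kernel gives $\tau_m=O(m^{-2})$.

Each $\varphi_a$ is a trigonometric polynomial of degree $O(m)$ bounded by $1$, so it is tame. On $U$ we have
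$$W-u+m^{-2}+C_0\tau_m=\sum_a\varphi_a^2\Big[\sum_y\omega_{a,y}(W-y)+C_0\Delta_a-\sum_y\omega_{a,y}u_y\Big].$$
There are $(2m)^{n+1}$ terms, and each is $\succeq0$ by (R3). ∎

**Lemma 20.** Let $1\le\kappa\le m^{O(1)}$ and $m^{-2}\le\varepsilon\le1$. Let $W$ be tame and let $\mathcal Y$ be bounded in $C^\infty(\mathcal R)$. Suppose that

1. $p-P^*\le\kappa(\varepsilon+\sup_{y\in\mathcal Y}y)$ on $G_{\delta_0}$;
2. $W\succeq y$ for all $y\in\mathcal Y$;
3. $C\varepsilon\succeq\mathcal L_fW$ and $C\varepsilon-W(0,\cdot)\in\Sigma[X_0]_{\le O(m)}$ for a constant $C$.

Then $d_k^*\le P^*+O(\kappa\varepsilon)$ for some $k=O(m)$.

*Proof.* Apply Lemma 19 to $u=(p-P^*)/\kappa-\varepsilon$. For a large constant $C'$, the tame function
$$w=P^*+\kappa\big(W+C'\varepsilon(1+T-t)\big)$$
satisfies $w-p\succeq0$ and $-\mathcal L_fw\succeq0$. Also $\gamma-w(0,\cdot)\in\Sigma[X_0]_{\le O(m)}$ for some $\gamma=P^*+O(\kappa\varepsilon)$. Apply Lemma 18 with $\eta=m^{-n-3}$. ∎

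## Appendix B. Proof of the Convergence Rates

Since $d_k^*$ is nonincreasing, it suffices to prove each rate in terms of $m$ at some degree $k=O(m)$.

Put $\psi(y)=\mathsf T_m(1-2y)$. For a fixed $r\ge2$ let $\varepsilon_r=((r-2)\log m/m)^2$. For large $m$,
$$\varepsilon_r+y+m^{-r}\psi(y)^2\ge0\qquad\text{for all }y\in\mathbb R.\tag{4}$$
Only the case $y=-s<-\varepsilon_r$ needs proof. Convexity of $\mathsf T_m$ on $[1,\infty)$ gives $\psi(y)\ge2m^2s$. Monotonicity gives $\psi(y)\ge\frac12e^{m\sqrt{\varepsilon_r}}=\frac12m^{r-2}$. Multiplying these bounds proves (4).

The polynomial in (4) is therefore a sum of two squares of polynomials of degree at most $m$, each bounded by $e^{O(m)}$ on $[-1,1]$. By (P1) and (R1),
$$\varepsilon_r+y+m^{-r}\psi(y)^2\succeq0\tag{5}$$
whenever the real function $y$ extends holomorphically, with a constant bound, to a fixed neighborhood of $U$.

We also use the elementary inequality
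$$cs^\theta\le\kappa(\varepsilon+s)\qquad\text{for }s\ge0,\quad\kappa=c\varepsilon^{\theta-1}.\tag{6}$$

### A. Part (a)

Take $\mathcal Y=\{0,-h_i(Y_0),-g_j(Y_\lambda)\}$, $\varepsilon=\varepsilon_6$ and $\kappa=c\varepsilon^{\theta-1}$. Definition 8 and (6) give condition 1 of Lemma 20.

Write $F_j(s)=\psi(g_j(x(s\mid z)))$, and let a dot denote $d/ds$. Define
$$W=\varepsilon_6+m^{-6}\Big[1+\sum_i\psi(h_i(Y_0))^2+\sum_j\int_0^t(F_j^2+\dot F_j^2)\,ds\Big].$$
The substitution $s=\lambda t$ shows that $W$ is tame. By (R1) and (R2), every summand is $\succeq0$. Thus $W\succeq0$, and (5) gives $W\succeq-h_i(Y_0)$.

For the state constraints we use the identity
$$1+\int_0^t(F_j^2+\dot F_j^2)-F_j(\lambda t)^2=\big(1-F_j(t)^2\big)+\int_0^{\lambda t}(F_j^2+\dot F_j^2)+\int_{\lambda t}^t(F_j+\dot F_j)^2.$$
The term $1-F_j(t)^2=1-\psi(g_j(x))^2$ lies in $\Sigma[K]_{\le O(m)}$ by (S2). Both integrals on the right are $\succeq0$ by (R2). Together with (5), this gives
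$$W\succeq\varepsilon_6+m^{-6}\psi(g_j(Y_\lambda))^2\succeq-g_j(Y_\lambda),$$
which completes condition 2.

Next,
$$\mathcal L_fW=m^{-6}\sum_j\big[\psi(g_j)^2+\psi'(g_j)^2(\mathcal L_fg_j)^2\big].$$
Choose $A>\max_j\max_U(\mathcal L_fg_j)^2$. Subtracting the $j$-th bracket from $1+4Am^4$ leaves
$$\big(1-\psi(g_j)^2\big)+A\big(4m^4-\psi'(g_j)^2\big)+\Big(\psi'(g_j)\sqrt{A-(\mathcal L_fg_j)^2}\Big)^2.$$
This is $\succeq0$ by (P1), (S2) and (R1). Hence $Cm^{-2}\succeq\mathcal L_fW$.

Finally, $W(0,\cdot)=\varepsilon_6+m^{-6}(1+\sum_i\psi(h_i)^2)$, so (S2) completes condition 3. Lemma 20 gives the error $O(\varepsilon^\theta)=O((\log m/m)^{2\theta})$. ∎

### B. Part (b)

Take $\mathcal Y=\{0,-h_i(Y_0),-g_j\}$, $\varepsilon=m^{-2}$, $\kappa=c\varepsilon^{\theta-1}$ and
$$W=m^{-2}\sum_i\psi(h_i(Y_0))^2.$$
Condition 1 follows from (6). Condition 2 follows from $W\succeq0$, from $g_j\in\Sigma[K]$, and from (5) with $r=2$, where $\varepsilon_2=0$. Condition 3 follows from $\mathcal L_fW=0$ and (S2). Lemma 20 gives the error $O(m^{-2\theta})$. ∎

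### C. Part (c)

By B4, the compact set $V=\{(t,Y_0(z)):z\in G_{\delta_0}\}$ contains $[0,T]\times X_0$. The function
$$\Psi(s,\xi)=p(x(s\mid\xi))-P^*$$
is smooth near $V$ and nonpositive on $[0,T]\times X_0$. Extend it from a neighborhood of $V$ to a smooth function with compact support.

For a large constant $A$ and $(s,a)\in V$, put
$$Q_{s,a}(\xi)=A\|\xi-a\|^2-\Psi(s,a)-\nabla_\xi\Psi(s,a)\cdot(\xi-a).$$
These quadratics have bounded coefficients. Taylor's formula gives $Q_{s,a}\ge-\Psi(s,\cdot)\ge0$ on $X_0$.

Let $\varepsilon=\log^4m/m^2$, and let $(s,a)$ range over an $m^{-2}$-net of $V$ with $O(m^{2n+2})$ points. Put $\tilde h_{s,a}=(Q_{s,a}+\varepsilon)/\kappa$ for a large constant $\kappa\ge2$. By (S4) and (S3),
$$\tilde h_{s,a},\ 1-\tilde h_{s,a}\in\Sigma[X_0]_{\le O(m)}.$$

For $z\in G_{\delta_0}$, a net point nearest to $(t,Y_0(z))$ satisfies
$$p-P^*\le-Q_{s,a}(Y_0)+O(m^{-2}).$$
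So condition 1 of Lemma 20 holds for $\mathcal Y=\{-\tilde h_{s,a}(Y_0)\}$. With $r=2n+4$, take
$$W=\varepsilon_r+m^{-r}\sum_{(s,a)}\psi(\tilde h_{s,a}(Y_0))^2.$$

Condition 2 follows from (5). Since $\tilde h_{s,a}$ is quadratic, (S2) gives $1-\psi(\tilde h_{s,a})^2\in\Sigma[X_0]_{\le O(m)}$. Together with $\mathcal L_fW=0$, this proves condition 3. The error is $O(\varepsilon)$. ∎

### D. Part (d)

We construct one exact analytic certificate, using an exponential augmented Lagrangian [21]. We also use Finsler's lemma: if $P$ is positive semidefinite and a symmetric $H$ is positive definite on $\ker P$, then $H+AP$ is positive definite for large $A$.

With the notation of B5, put $\sigma_i=\sqrt{\alpha_i}$ for $i\in I$ and $\sigma_i=(y_i-y_i(z^*))^2$ for $i\notin I$. Define
$$F_A=P^*-p-\sum_iy_i\sigma_i^2e^{-Ay_i}.$$
This function is nondecreasing in $A$. Its value and gradient vanish at $z^*$, where its Hessian is
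$$-\nabla^2\Lambda+2A\sum_{i\in I}\alpha_i\nabla y_i\nabla y_i^\top.$$
This matrix is positive definite for large $A$. By monotonicity, $F_A>0$ on a fixed punctured neighborhood of $z^*$ for all large $A$.

Now let $z\in U\setminus\{z^*\}$ and $A\to\infty$. If some $y_i(z)<0$, then $F_A(z)\to+\infty$. Otherwise B3 gives $z\in G_0$, and $F_A(z)\to P^*-p(x)>0$. By monotonicity and compactness, we can fix $A$ such that $F=F_A$ is positive on $U\setminus\{z^*\}$.

Put $\zeta=z-z^*$. On a Stein open set, a holomorphic function vanishing at $z^*$ lies in the ideal generated by the components of $\zeta$, by Cartan's Theorem B [22, Ch. 7]. The real compact set $U$ has arbitrarily small Stein neighborhoods. Applying this fact twice, taking real parts and symmetrizing gives
$$F=\zeta^\top H\zeta,$$
with $H$ symmetric and real analytic near $U$. The matrix $H(z^*)=\frac12\nabla^2F(z^*)$ is positive definite.

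At any other point of $U$, the matrix $P=\|\zeta\|^2\mathrm{Id}-\zeta\zeta^\top$ is positive semidefinite with kernel $\mathbb R\zeta$, on which $H$ is positive. Finsler's lemma and compactness give $A'$ such that $H+A'P$ is positive definite throughout $U$. Its Cholesky factor is analytic near $U$, and $\zeta^\top P\zeta=0$. Thus $F$ is a finite sum of squares of functions analytic near $U$.

Let $I_0$ index the constraints of the form $h_i(Y_0)$, and set
$$w=P^*-\sum_{i\in I_0}y_i\sigma_i^2e^{-Ay_i}.$$
Since $w$ depends only on $Y_0$, we have $\mathcal L_fw=0$. Moreover,
$$w-p=F+\sum_{i\notin I_0}y_i\big(\sigma_ie^{-Ay_i/2}\big)^2,\qquad P^*-w(0,\cdot)=\sum_{i\in I_0}\Big[y_i\big(\sigma_ie^{-Ay_i/2}\big)^2\Big]_{t=0}.$$
The weights $y_i$ in the first sum belong to $\Sigma[K]$. Those in the second are the constraints of $X_0$.

Approximate each squared function using (P3). The hypotheses of Lemma 18 then hold with $\gamma=P^*$ and $\eta=e^{-m}$. The error is $O(m^{n+1}e^{-m})$ at degree $O(m)$. ∎
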